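\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pw}{\mathbb{P}^{\pi}}

\begin{document}

\title{A Short Proof of Contraction for Wasserstein\\ Pseudo Posteriors under Informative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Savitsky and Srivastava estimate a population model from survey data by computing sampling-weighted pseudo posteriors on subsets of the sample and taking their Wasserstein barycenter. Their main theorem asserts a contraction rate under a bracketing entropy condition and bounds on first- and second-order inclusion probabilities. We show by example that the theorem is false in that generality. We give a short, elementary proof of it when the second-order bound is replaced by an exponential moment bound, which covers negatively associated designs and the independent case that the original argument relies on. The proof applies Jensen's inequality twice and chains along decreasing upper brackets, with no truncation. It removes the remainder terms of the original bound and allows any number of subsets. Under the original design conditions, we prove the same rate for smooth models and consistency in general.
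\end{abstract}

\section{Introduction}

A sampling design is informative when the selection of units depends on their responses. The pseudo posterior of \citet{ST16} corrects for this by raising each likelihood contribution to the power of a sampling weight. To reduce computation, \citet{SS18} form pseudo posteriors on disjoint subsets and combine them by the barycenter method of \citet{SLD18}. They call the result the generalized Wasserstein pseudo posterior (GWPP).

Their contraction proof, the only one we know for the GWPP, treats the numerator and denominator of the pseudo posterior separately and uses six lemmas. The numerator is handled by the truncated likelihood ratios of \citet{WS95} and a maximal inequality of \citet{GL13}, which in turn rests on the adaptive truncation argument of \citet{O87}. The denominator needs a further variance calculation. Related results for a single pseudo posterior are given by \citet{WS20}, who use tests, and by \citet{HW21}, who use multiplier inequalities. The design conditions of the latter paper were recently found insufficient and were strengthened \citep{Com26,Cor26}.

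Our proof has three steps. First, Jensen's inequality bounds the posterior risk by a prior term plus one supremum of the weighted log likelihood. No tail bound for the denominator is needed. Second, we bound that supremum by chaining along \emph{decreasing} upper brackets. Each increment is then nonpositive, so its upper tail is sub-Gaussian as soon as it has a second moment, and nothing has to be truncated. Third, the triangle inequality transfers the bound to the barycenter. We quote no maximal inequality or testing theorem.

Several ingredients are borrowed. The first step is the variational argument familiar from \citet{Z06} and \citet{AR20}. The one-sided tail bound is a weighted form of the inequality in \citet{M03}. Nested brackets and peeling are standard in the work cited above, and Lemma~\ref{chain} is a weighted inequality of Wong--Shen type. We have not seen the sign of the increments used to dispense with truncation, although we claim no priority for so elementary an observation.

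\section{Motivating Result: The Original Contraction Theorem}\label{original}

Let $\Pi_1^\pi,\ldots,\Pi_K^\pi$ be the subset pseudo posteriors, each based on a subpopulation of size $M$. Let $N=KM$, and let $\overline\Pi^\pi$ be the GWPP. Under conditions (A1)--(A7) below, Theorems 4.1 and 4.2 of \citet{SS18} assert that, for large $M$,
\begin{align}
\E\,W_2^2(\Pi_j^\pi,\delta_{\theta_0})
&\le c_1^2\epsilon^2+B_0\Big\{\frac{1}{r_2M\epsilon^2}+5e^{-r_1c_4N\epsilon^2}\Big\},\label{old1}\\
W_2(\overline\Pi^\pi,\delta_{\theta_0})&=O_P(\epsilon)\qquad\text{for fixed }K.\label{old2}
\end{align}
Here $\epsilon=\epsilon_M$ is the rate and $B_0,c_1,c_4,r_1,r_2$ are positive constants. The constant $r_1$ is restricted only from below, and $c_1^2$ is proportional to $r_1$. Any bound of the form $C\epsilon^2$ therefore implies \eqref{old1}.

\emph{We do not prove \eqref{old1} and \eqref{old2} from (A1)--(A7) alone, because both can fail under those conditions.} The gap is in Lemma C.4 of the arXiv version. It applies the inequality of \citet{GL13}, a result for independent observations, to weighted observations whose dependence is restricted only in pairs. There is a second gap even under independence. The passage from \eqref{old1} to \eqref{old2} treats $1/(M\epsilon^2)$ as $O(\epsilon^2)$, which excludes rates faster than $M^{-1/4}$. The first gap requires a change of hypothesis. The second is closed by our sharper bound.

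Section~\ref{theory} states the assumptions and the corrected theorems. Section~\ref{example} gives the counterexample, and Section~\ref{conclusion} concludes. The theorems are proved in the Appendix, independently of the counterexample.

\section{Contraction of the Generalized Wasserstein Pseudo Posterior}\label{theory}

\subsection{Setup}

Populations are indexed by $\nu$. Each consists of $K$ subpopulations of size $M=M_\nu\to\infty$. We fix subpopulation $j$ and usually suppress $\nu$ and $j$. Its responses $Y_1,\ldots,Y_M$ are independent. Under $\theta\in\Theta\subset\mathbb R^p$, the response $Y_i$ has density $p_{\theta i}$ with respect to a measure $\mu_i$. The true parameter is $\theta_0$, and $p_{0i}=p_{\theta_0i}$. The space $\Theta$ carries a metric $\rho$ and a prior $\Pi$.

The design is the conditional law of the inclusion indicators $\delta_i\in\{0,1\}$ given the $\sigma$-field $\mathcal A$ generated by the whole population. Put
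\[
\pi_i=\E(\delta_i\mid\mathcal A),\qquad
\pi_{il}=\E(\delta_i\delta_l\mid\mathcal A),\qquad
w_i=\delta_i/\pi_i ,
\]
so that $\E(w_i\mid\mathcal A)=1$. The symbols $\E$ and $\Pr$ refer to the population and the design jointly. For a nonmeasurable supremum they denote outer expectation and probability.

\subsection{Empirical Process Functionals}

For a vector of functions $f=(f_1,\ldots,f_M)$, write
\[
\Pw f=\frac1M\sum_{i=1}^M w_if_i(Y_i),\qquad
Pf=\frac1M\sum_{i=1}^M\E f_i(Y_i)=\E\,\Pw f,\qquad
\|f\|^2=Pf^2 .
\]
Operations on such vectors are coordinatewise, and terms with $w_i=0$ are omitted. The average Hellinger distance is given by
\[
h^2(q,q')=\frac1M\sum_{i=1}^M\int\big(\sqrt{q_i}-\sqrt{q_i'}\big)^2d\mu_i .
\]
We abbreviate $h(\theta)=h(p_\theta,p_0)\le\sqrt2$. The vectors $g_\theta=\sqrt{p_\theta/p_0}-1$ and $\ell_\theta=\log(p_\theta/p_0)$ satisfy
\begin{equation}\label{basic}
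\ell_\theta=2\log(1+g_\theta)\le 2g_\theta,\qquad
2Pg_\theta=-h^2(\theta),\qquad \|g_\theta\|\le h(\theta).
\end{equation}

A $u$-bracket is a set $\{q:q^-\le q\le q^+\}$ with $q^-\ge0$ and $h(q^-,q^+)\le u$. Let $H(u,r)$ be the logarithm of one plus the least number of $u$-brackets covering $\{p_\theta:h(\theta)\le r\}$. It is nonincreasing in $u$ and is at least $\log2$. We call $\bar g=\sqrt{q^+/p_0}-1$ the \emph{upper function} of the bracket. If the bracket contains $p_\theta$, then
\begin{equation}\label{upper}
g_\theta\le\bar g,\qquad P(\bar g-g_\theta)\le\|\bar g-g_\theta\|\le u .
\end{equation}

\subsection{Pseudo Posterior Distributions and Their Barycenter}

With $L(\theta)=\Pw\ell_\theta$, the pseudo posterior for subset $j$ is
\[
\Pi_j^\pi(d\theta)=Z^{-1}e^{\beta ML(\theta)}\,\Pi(d\theta),\qquad
Z=\int e^{\beta ML}\,d\Pi .
\]
\citet{SS18} use both the raw weights, for which $\beta=1$, and weights rescaled to sum to the full sample size $n$, for which $\beta=n/\sum_iw_i$. We cover both by allowing any random $\beta\ge1/\gamma$, with $\gamma$ as in (A1).

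Let $W_2$ be the Wasserstein distance of order two on $(\Theta,\rho)$, so that $W_2^2(Q,\delta_{\theta_0})=\int\rho^2(\theta,\theta_0)\,Q(d\theta)$. The GWPP $\overline\Pi^\pi$ is any probability measure $Q$ on $\Theta$ that minimizes $\sum_{j=1}^KW_2^2(Q,\Pi_j^\pi)$.

\subsection{Main Results}

Let $\epsilon=\epsilon_M\to0$ with $M\epsilon^2\to\infty$. The conditions below are to hold almost surely for large $M$, with constants independent of $\nu$ and $j$. The first seven follow \citet{SS18}.

\begin{description}
\item[(A1)] (Bounded weights) $1/\pi_i\le\gamma$ for all $i$.

\item[(A2)] (Pairwise dependence) Uniformly in $i\ne l$, the quantity $\pi_{il}/(\pi_i\pi_l)-1$ is $O(1/M)$ and is at most $c_3/M$, where $c_3>0$.

\item[(A3)] (Compactness) $\Theta$ is compact and has $\theta_0$ in its interior.

\item[(A4)] (Separation) $h^2(p_\theta,p_{\theta'})\ge C_L\rho^2(\theta,\theta')$ for all $\theta,\theta'$, where $C_L>0$.

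\item[(A5)] (Entropy) $H\le\Phi$ for a fixed finite function $\Phi$. For some $0<D_1\le1$ and $0<D_2<D_1^2/(2^{12}\gamma^2)$,
\[
\int_{D_1r^2/12}^{D_1r}\sqrt{\Phi(u,r)}\,du\le D_2\sqrt M\,r^2\qquad(\epsilon\le r\le2).
\]

\item[(A6)] (Prior mass) For some $\kappa,c_\pi>0$, the set
\[
B=\big\{\theta:P\exp\{\kappa\log_+(p_0/p_\theta)\}-1\le\epsilon^2\big\}
\]
has $\Pi(B)\ge\exp(-c_\pi\kappa M\epsilon^2)$.

\item[(A7)] (Convexity) $\rho(\cdot,\theta')$ is convex for every $\theta'$.
\end{description}

These differ from the printed conditions in the following ways. The original (A1) also bounds $N/M$, which we do not need. The original (A4) can be read as a bound on the sampling-weighted Hellinger distance for every sample, and that version implies ours by taking expectations. The printed (A5) gives no range for $r$. Since $H\ge\log2$, it cannot hold for all $r>0$ at a given $M$, so we use the customary range $r\ge\epsilon$. We also add the normalization $D_1\le1$, without which $D_2$ could be arbitrarily large. It costs nothing under the usual entropy estimate $\int_0^r\sqrt{\Phi(u,r)}\,du\le C\sqrt M r^\alpha\epsilon^{2-\alpha}$, $\alpha<2$, which gives (A5) with $D_1=1$ after $\epsilon$ is multiplied by a constant. The counterexample does not depend on any of these choices.

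Conditions (A2) and (A5) together are too weak. It suffices to replace either one, the first by (A8) or the second by (A9).

\begin{description}
\item[(A8)] (Exponential moments of the design) For some $1\le v\le4\gamma^4$ and all $t\in\mathbb R^M$,
\[
\E\Big\{\exp\Big(\sum_it_iw_i\Big)\,\Big|\,Y_1,\ldots,Y_M\Big\}
\le\prod_i\Big(1+\frac{e^{vt_i}-1}{v}\Big).
\]

\item[(A9)] (Smooth model) The metric $\rho$ is Euclidean. For a bounded convex open set $O\supset\Theta$ and an integer $s>1+p/2$, each map $\theta\mapsto\ell_{\theta i}(Y_i)$ extends to a continuous function $F_i$ that is a random element of the Sobolev space $\mathcal H=W^{s,2}(O)$, and $M^{-1}\sum_i\E\|F_i\|_{\mathcal H}^2\le C_S$.
\end{description}

The right side of (A8) is the moment generating function of the weights under Bernoulli sampling at rate $1/v$. By Lemma~\ref{designs}, (A1) implies (A8) when the pairs $(w_i,Y_i)$ are independent, which is the case that the original argument relies on. It also implies (A8) for every negatively associated design, however that design depends on the responses. Examples are Poisson, simple random, rejective, Sampford and pivotal sampling \citep{JP83,DJR07,BJ12}, together with their stratified versions. Selecting clusters of bounded size by such a design is covered as well, after enlarging $\gamma$ if necessary.

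Condition (A9) places no restriction on the design. It holds, for example, in negative binomial regression with bounded covariates and size parameters bounded away from zero.

\begin{theorem}\label{subset}
Assume (A1), (A3), (A4) and (A6). The following statements hold uniformly in $j$.
\begin{enumerate}
\item[(a)] Under (A5) and (A8), for large $M$,
\[
\E\,W_2^2(\Pi_j^\pi,\delta_{\theta_0})\le
\frac5{C_L}\Big\{\Big(1+\frac1\kappa+\gamma c_\pi\kappa\Big)\epsilon^2+\frac{2^{17}v}{M}\Big\}=O(\epsilon^2).
\]
\item[(b)] Under (A2) and (A9), $\E\,W_2^2(\Pi_j^\pi,\delta_{\theta_0})=O(\epsilon^2)$.
\item[(c)] Under (A2) and (A5), $\E\,W_2^2(\Pi_j^\pi,\delta_{\theta_0})\to0$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give \eqref{old1} without its last two terms. This is a real gain, because the right side of \eqref{old1} is never of smaller order than $M^{-1/2}$. Part (c) shows that the original conditions do give consistency. Its proof uses only the first sentence of (A5).

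\begin{theorem}\label{bary}
For any $K$ and any dependence between the subsets,
\[
W_2^2(\overline\Pi^\pi,\delta_{\theta_0})\le\frac4K\sum_{j=1}^KW_2^2(\Pi_j^\pi,\delta_{\theta_0}).
\]
Hence, in cases (a) and (b) of Theorem~\ref{subset}, $\E\,W_2^2(\overline\Pi^\pi,\delta_{\theta_0})=O(\epsilon^2)$ and \eqref{old2} holds, even if $K$ grows with $\nu$. In case (c), $\E\,W_2^2(\overline\Pi^\pi,\delta_{\theta_0})\to0$.
\end{theorem}

Neither theorem uses (A7).

\section{Analysis of a Counterexample}\label{example}

\begin{proposition}\label{false}
There are a fixed model for independent, identically distributed responses, a fixed prior, and a sequence of fixed-size designs with the following properties. Conditions (A1)--(A7) hold with $K=2$ and $\epsilon=M^{-1/4}$. With probability at least $1/4-o(1)$, each of $\Pi_1^\pi$, $\Pi_2^\pi$ and $\overline\Pi^\pi$ is at $W_2$ distance at least $M^{-1/5}$ from $\delta_{\theta_0}$.
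\end{proposition}

The left side of \eqref{old1} is then at least of order $M^{-2/5}$, while its right side is $O(M^{-1/2})$ for any constants. Statement \eqref{old2} fails too.

Our design splits the population in half according to the responses and selects one half. \citet{BBC12} and \citet{WS20} use a single such split, which violates (A2). We mix many splits so that (A2) holds. In a similar spirit, \citet{C26} shows that first- and second-order inclusion probabilities do not determine asymptotic normality. The rest of this section proves the proposition. The letters $c$ and $C$ denote positive constants.

\subsection{Population Model}

Take $\Theta=[-1,1]^{15}$ with the Euclidean metric, the uniform prior and $\theta_0=0$. Then (A3) and (A7) hold. For $\nu\ge4$, put
\[
a_\nu=4^{-\nu},\qquad b_\nu=100a_\nu^2,\qquad M_\nu=a_\nu^{-5}.
\]
The balls with center $(3a_\nu,0,\ldots,0)$ and radius $a_\nu$ are disjoint. Inside the $\nu$th, place at least $c(a_\nu/b_\nu)^{15}$ disjoint open balls of radius $b_\nu$, and call them the cells of level $\nu$. Their number is of order $M_\nu^3$. Enumerate the cells of all levels by $k=1,2,\ldots$, and let $\tau_k(\theta)$ be the distance from $\theta$ to the complement of cell $k$.

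A response is a pair $Y=(X,\xi)\in\mathbb R^{15}\times\{-1,1\}^{\mathbb N}$. Its density, with respect to Lebesgue measure times the law of independent fair signs, is
\[
p_\theta(x,\xi)=\varphi(x-\theta)\Big\{1+\sum_k\xi_k\tau_k(\theta)\Big\},
\]
where $\varphi$ is the standard normal density. The sum has at most one nonzero term. It is at most $1/2$ in absolute value, is $1$-Lipschitz in $\theta$, and vanishes at $\theta=0$.

Since $X\sim N(\theta,I)$ and marginalization does not increase Hellinger distance,
\[
h^2(p_\theta,p_{\theta'})\ge2\big(1-e^{-|\theta-\theta'|^2/8}\big)\ge C_L|\theta-\theta'|^2 .
\]
This is (A4). Next, $|\sqrt{p_\theta}-\sqrt{p_{\theta'}}|\le F(x)|\theta-\theta'|$ for a fixed square integrable function $F$. Take an $\eta$-net of $\{\theta\in\Theta:|\theta|\le r/\sqrt{C_L}\}$, and at each net point form the bracket with endpoints $(\sqrt{p_\theta}\pm\eta F)_+^2$. With $\eta$ proportional to $u$, this gives
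\[
H(u,r)\le\Phi(u,r)=15\log(2+Cr/u).
\]
The entropy integral is thus $O(r)$. For \emph{every} choice of $D_1,D_2>0$, the inequality in (A5) holds strictly for all $r$ above a constant multiple of $M^{-1/2}$.

Finally, $|\ell_\theta|\le|\theta|(|X|+C)$, so $P\exp\{\log_+(p_0/p_\theta)\}-1\le C|\theta|$. With $\kappa=c_\pi=1$ we get $\Pi(B)\ge c\epsilon^{30}\ge e^{-M\epsilon^2}$ for large $M$. This is (A6).

\subsection{Sampling Design}

The two subpopulations are generated and sampled independently. In either one, let $S_k=\{i:\xi_{ik}=1\}$. Let $\mathcal I$ be the set of cells $k$ of level $\nu$ with $|S_k|=M/2$. For $i\ne l$, let $q_{il}$ be the proportion of $k\in\mathcal I$ with $\xi_{ik}=\xi_{lk}$. Call the subpopulation \emph{regular} if $\mathcal I$ is nonempty and $|q_{il}-1/2|\le2/M$ for all $i\ne l$.

If the subpopulation is regular, draw $k$ uniformly from $\mathcal I$ and select $S_k$ or its complement by tossing a fair coin. Otherwise take a simple random sample of size $M/2$.

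In both cases $\pi_i=1/2$. The quantity $\pi_{il}/(\pi_i\pi_l)-1$ equals $2q_{il}-1$ in the first case and $-1/(M-1)$ in the second. Thus (A1) and (A2) hold for every population, with $\gamma=2$ and $c_3=4$. Also $\sum_iw_i=M=n$ for every sample. So $\beta=1$ under either scaling of the weights, and the weighted version of (A4) holds.

Regularity has probability tending to one. Indeed, the cells of level $\nu$ belong to $\mathcal I$ independently, each with probability of order $M^{-1/2}$. Hence $|\mathcal I|\ge cM^{5/2}$ with probability tending to one. Given $\mathcal I$, the sets $S_k$, $k\in\mathcal I$, are independent uniform subsets of size $M/2$. So $q_{il}$ is an average of $|\mathcal I|$ independent indicators with mean $1/2-1/\{2(M-1)\}$. By Hoeffding's inequality, regularity fails with conditional probability at most $M^2\exp(-2|\mathcal I|/M^2)$.

\subsection{Behavior of the Pseudo Posterior}

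Write $a=a_\nu$ and $b=b_\nu$. Let $S$ be the sample, and let $\bar X$ be the mean of the $X_i$ over $S$. The design depends only on the signs, so $\bar X\sim N(0,2I/M)$. With probability tending to $1/2$, therefore, the design selects $S=S_k$ for a cell $k$ of level $\nu$ and $|\bar X|\le a$. We work on this event.

The pseudo posterior density is proportional to
\[
\Lambda(\theta)=e^{-M|\theta-\bar X|^2/2}\prod_{i\in S}\Big\{1+\sum_{k'}\xi_{ik'}\tau_{k'}(\theta)\Big\}^2 .
\]
Within distance $b/2$ of the center of cell $k$, we have $\tau_k\ge b/2$ and $|\theta-\bar X|\le5a$. There
\[
\Lambda(\theta)\ge e^{-25Ma^2/2}(1+b/2)^M\ge e^{-25Ma^2/2+Mb/4}=e^{25Ma^2/2}.
\]
The region where the first coordinate satisfies $\theta^{(1)}<2a$ meets only cells of level greater than $\nu$, whose radii are at most $b/16$. There $\Lambda\le e^{Mb/16}=e^{25Ma^2/4}$. Since $Ma^2=M^{3/5}$,
\[
\Pi_j^\pi(\theta^{(1)}<2a)\le Cb^{-15}e^{-6Ma^2}=o(a).
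\]
As $\theta^{(1)}\ge-1$, its pseudo posterior mean is at least $a$ for large $\nu$. This occurs in both subsets with probability at least $1/4-o(1)$.

The mean of $\overline\Pi^\pi$ is the average of the two subset means. To see this, couple $\bar\theta\sim\overline\Pi^\pi$ optimally with each $\theta_j\sim\Pi_j^\pi$ on one probability space. Then $\bar\theta=(\theta_1+\theta_2)/2$ almost surely, since otherwise the law of the midpoint would give a smaller value of the barycenter objective. So $\theta^{(1)}$ has mean at least $a$ under all three measures, and each is at $W_2$ distance at least $a=M^{-1/5}$ from $\delta_0$. \qed

\section{Concluding Remarks}\label{conclusion}

Apart from the boundedness and unbiasedness of the weights, the design enters the proof only through one supremum of the weighted log likelihood. Pairwise inclusion probabilities control that supremum at the required rate when the model is sufficiently smooth. Proposition~\ref{false} shows that they need not do so for a Lipschitz parametric model. For models restricted only by bracketing entropy, some further information about the design is necessary, and (A8) is sufficient. We have not determined the weakest sufficient design condition, or the least smoothness that works under (A2).

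\begin{thebibliography}{99}

\bibitem[Adams and Fournier(2003)]{AF03}
Adams, R. A. and Fournier, J. J. F. (2003). \emph{Sobolev Spaces}, 2nd edn. Academic Press.

\bibitem[Alquier and Ridgway(2020)]{AR20}
Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48, 1475--1497.

\bibitem[Bertail and Cl\'emen\c{c}on(2019)]{BC19}
Bertail, P. and Cl\'emen\c{c}on, S. (2019). Bernstein-type exponential inequalities in survey sampling: conditional Poisson sampling schemes. \emph{Bernoulli} 25, 3527--3554.

\bibitem[Bonn\'ery et~al.(2012)]{BBC12}
Bonn\'ery, D., Breidt, F. J. and Coquet, F. (2012). Uniform convergence of the empirical cumulative distribution function under informative selection from a finite population. \emph{Bernoulli} 18, 1361--1385.

\bibitem[Br\"and\'en and Jonasson(2012)]{BJ12}
Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling. \emph{Scand. J. Statist.} 39, 830--838.

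\bibitem[Chen(2026)]{C26}
Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.

\bibitem[Comment(2026)]{Com26}
Comment on ``Complex sampling designs: uniform limit theorems and applications'' (2026). arXiv:2612.07735.

\bibitem[Corrections(2026)]{Cor26}
Corrections to ``Complex sampling designs: uniform limit theorems and applications'' (2026). arXiv:2612.17738.

\bibitem[Dubhashi et~al.(2007)]{DJR07}
Dubhashi, D., Jonasson, J. and Ranjan, D. (2007). Positive influence and negative dependence. \emph{Combin. Probab. Comput.} 16, 29--41.

\bibitem[Han and Wellner(2021)]{HW21}
Han, Q. and Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. \emph{Ann. Statist.} 49, 459--485.

\bibitem[Joag-Dev and Proschan(1983)]{JP83}
Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.

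\bibitem[Maurer(2003)]{M03}
Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.} 4, Article 15.

\bibitem[Ossiander(1987)]{O87}
Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15, 897--919.

\bibitem[Savitsky and Srivastava(2018)]{SS18}
Savitsky, T. D. and Srivastava, S. (2018). Scalable Bayes under informative sampling. \emph{Scand. J. Statist.} 45, 534--556. Numbering follows arXiv:1606.07488.

\bibitem[Savitsky and Toth(2016)]{ST16}
Savitsky, T. D. and Toth, D. (2016). Bayesian estimation under informative sampling. \emph{Electron. J. Statist.} 10, 1677--1708.

\bibitem[Srivastava et~al.(2018)]{SLD18}
Srivastava, S., Li, C. and Dunson, D. B. (2018). Scalable Bayes via barycenter in Wasserstein space. \emph{J. Mach. Learn. Res.} 19(8), 1--35.

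\bibitem[van de Geer and Lederer(2013)]{GL13}
van de Geer, S. and Lederer, J. (2013). The Bernstein--Orlicz norm and deviation inequalities. \emph{Probab. Theory Related Fields} 157, 225--250.

\bibitem[Williams and Savitsky(2020)]{WS20}
Williams, M. R. and Savitsky, T. D. (2020). Bayesian estimation under informative sampling with unattenuated dependence. \emph{Bayesian Anal.} 15, 57--77.

\bibitem[Wong and Shen(1995)]{WS95}
Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

\bibitem[Zhang(2006)]{Z06}
Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{subset}}

\begin{proof}
We first reduce all three parts to a bound on
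\[
R=\sup_{\theta\in\Theta}\{L(\theta)+h^2(\theta)/5\}\ge0 .
\]
Let $Q=\Pi(\cdot\mid B)$, with $B$ as in (A6), and put
\[
V=\int\Pw\log_+(p_0/p_\theta)\,Q(d\theta)+\gamma c_\pi\kappa\epsilon^2\ge0 .
\]
Since $\E\,\Pw f=Pf$ and $\kappa x\le e^{\kappa x}-1$, we have $\E V\le(\kappa^{-1}+\gamma c_\pi\kappa)\epsilon^2$.

On $\{R\le1\}$ the function $L$ is bounded above. Jensen's inequality, applied first under $\Pi_j^\pi$ and then under $Q$, gives
\[
-\beta M\int L\,d\Pi_j^\pi\le\log\int e^{-\beta ML}\,d\Pi_j^\pi
\le-\log Z\le-\log\Pi(B)-\beta M\int L\,dQ\le\beta MV .
\]
The last step uses (A6) and $\beta\gamma\ge1$. Integrating $h^2/5\le R-L$, we obtain
\[
\frac15\int h^2\,d\Pi_j^\pi\le\min(R,1)+V .
\]
This also holds on $\{R>1\}$, because $h^2\le2$. By (A4),
\begin{equation}\label{reduction}
\E\,W_2^2(\Pi_j^\pi,\delta_{\theta_0})\le
\frac5{C_L}\big\{\E\min(R,1)+(\kappa^{-1}+\gamma c_\pi\kappa)\epsilon^2\big\}.
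\end{equation}

\emph{Part (a).} Put $m=M/v$. For $\epsilon^2\le y\le5/2$, apply Lemma~\ref{chain} at every radius with $r^2=2^ly\le4$, $l=0,1,\ldots$, and suppose that none of the exceptional events occurs. If $h^2(\theta)\le y$, then $L(\theta)+h^2(\theta)/5\le2y/5$. Otherwise one of the radii satisfies $h^2(\theta)\le r^2<2h^2(\theta)$, and then $L(\theta)+h^2(\theta)/5\le0$. Hence
\[
\Pr(R>2y/5)\le\sum_{l\ge0}\exp(-2^{l-17}my).
\]
Integration over $y$ gives
\[
\E\min(R,1)\le\tfrac25(\epsilon^2+2^{18}/m)\le\epsilon^2+2^{17}v/M .
\]
With \eqref{reduction}, this proves (a).

\emph{Part (b).} We use the familiar device of bounding a supremum by a Sobolev norm. As $s>1+p/2$, the space $\mathcal H$ embeds continuously in the bounded functions on $O$ with bounded continuous first derivatives \citep[Theorem 4.12]{AF03}. Since $O$ is convex, each $F\in\mathcal H$ has Lipschitz constant at most $C_O\|F\|_{\mathcal H}$, for a constant $C_O$.

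Let $\Delta=M^{-1}\sum_i(w_iF_i-\E F_i)$. Apply Lemma~\ref{variance} to each coordinate of $\Delta$ in an orthonormal basis of $\mathcal H$, and sum. This gives $\E\|\Delta\|_{\mathcal H}^2\le2(\gamma+c_3)C_S/M$. We have $\Delta(\theta_0)=0$, and $L(\theta)\le\Delta(\theta)-h^2(\theta)$ by \eqref{basic}. So (A4) yields
\[
R\le\sup_{t\ge0}\big(C_O\|\Delta\|_{\mathcal H}\,t-\tfrac45C_Lt^2\big)
=\frac{5C_O^2\|\Delta\|_{\mathcal H}^2}{16C_L}.
\]
Thus $\E R=O(1/M)$, and \eqref{reduction} proves (b).

\emph{Part (c).} Fix $0<u<1$ and take a minimal cover of the whole model by $u$-brackets. It has at most $e^{\Phi(u,2)}$ members. By \eqref{basic} and \eqref{upper}, their upper functions satisfy $\|\bar g\|\le3$, and
\[
R\le2u+2\sum_{\bar g}|(\Pw-P)\bar g| .
\]
Lemma~\ref{variance} gives $\E R\le2u+6e^{\Phi(u,2)}\{2(\gamma+c_3)/M\}^{1/2}$. Let $M\to\infty$ and then $u\to0$ in \eqref{reduction}.
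\end{proof}

\section{Proof of Theorem~\ref{bary}}

\begin{proof}
Use the triangle inequality, and then compare the minimizer $\overline\Pi^\pi$ with the candidate $\delta_{\theta_0}$:
\[
W_2^2(\overline\Pi^\pi,\delta_{\theta_0})
\le\frac2K\sum_j\big\{W_2^2(\overline\Pi^\pi,\Pi_j^\pi)+W_2^2(\Pi_j^\pi,\delta_{\theta_0})\big\}
\le\frac4K\sum_jW_2^2(\Pi_j^\pi,\delta_{\theta_0}).
\]
The remaining claims follow from Theorem~\ref{subset} and Markov's inequality.
\end{proof}

\section{Enabling Lemmas}

Theorem~\ref{subset}(a) uses only the first two lemmas. The third serves parts (b) and (c), and the fourth verifies (A8) for standard designs.

Write $m=M/v$. Define $\psi(x)=x$ for $x\le0$ and $\psi(x)=\log(1+x)$ for $x>0$. This function is increasing and $1$-Lipschitz, and $\log(1+x)\le\psi(x)\le x$ for $x\ge-1$.

\begin{lemma}\label{tail}
Assume (A8). Let $\|g\|\le\sigma$ and $\sigma,t>0$. If either $g\le0$ or $t\le\sigma^2$, then
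\[
\Pr\{(\Pw-P)\psi(g)>t\}\le\exp\{-mt^2/(2\sigma^2)\}.
\]
\end{lemma}

\begin{proof}
Put $f=\psi(g)$, $\lambda=t/\sigma^2$ and $\phi(y)=e^y-1-y$. Apply (A8) with $t_i=\lambda f_i(Y_i)/v$, integrate over the independent $Y_i$, and use $1+y\le e^y$. The result is
\[
\E\exp\{\lambda m(\Pw-P)f\}\le\exp\{mP\phi(\lambda f)\}.
\]
Where $g\le0$, we have $\phi(\lambda f)=\phi(\lambda g)\le\lambda^2g^2/2$. Where $g>0$, the hypothesis forces $\lambda\le1$, and the power series of $\phi$ gives
\[
\phi(\lambda f)\le\lambda^2\phi(f)=\lambda^2\{g-\log(1+g)\}\le\lambda^2g^2/2 .
\]
Markov's inequality now bounds the probability by $\exp(-\lambda mt+m\lambda^2\sigma^2/2)$, as claimed.
\end{proof}

\begin{lemma}\label{chain}
Assume (A5) and (A8), and let $\epsilon\le r\le2$. Outside an event of probability at most $\exp(-2^{-17}mr^2)$,
\[
L(\theta)\le-h^2(\theta)+2r^2/5\qquad\text{for all $\theta$ with }h(\theta)\le r .
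\]
\end{lemma}

\begin{proof}
\emph{Scales.} Choose $u_k=2^{-k}u_0$, $0\le k\le J$, with $u_J=D_1r^2/6$ and $D_1r/2<u_0\le D_1r$. Put
\[
\sigma_k=2^{1-k}r,\qquad H_k=H(u_k,r),\qquad \bar H_k=H_0+\cdots+H_k\ge(k+1)\log2 .
\]
We have $\sigma_k\le4u_k/D_1$, and the intervals $(u_k/2,u_k]$ are disjoint subsets of the range of integration in (A5). Using $\sqrt{\bar H_k}\le\sum_{l\le k}\sqrt{H_l}$, then the monotonicity of $H$, and then $M\le4\gamma^4m$, we get
\begin{equation}\label{entropy}
\sum_k\sigma_k\sqrt{\bar H_k}\le2\sum_k\sigma_k\sqrt{H_k}
\le\frac{16D_2}{D_1}\sqrt M\,r^2\le2^{-7}\sqrt m\,r^2 .
\end{equation}

\emph{The chain.} For each $k$, fix a minimal cover of $\{p_\theta:h(\theta)\le r\}$ by $u_k$-brackets. For each such $\theta$, choose a bracket containing $p_\theta$ from every cover, with upper functions $\bar g_0,\ldots,\bar g_J$. Define
\[
G_k=\min(\bar g_0,\ldots,\bar g_k),\qquad
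e_0=\psi(G_0),\qquad e_k=\psi(G_k)-\psi(G_{k-1})\quad(k\ge1).
\]
As $\theta$ varies, $e_k$ ranges over at most $\exp(\bar H_k)$ vectors. By \eqref{basic} and \eqref{upper}, $\|G_0\|\le r+u_0\le\sigma_0$. For $k\ge1$ we have $g_\theta\le G_k\le G_{k-1}\le\bar g_{k-1}$, and therefore
\[
e_k=\psi(e_k)\le0,\qquad \|e_k\|\le\|\bar g_{k-1}-g_\theta\|\le u_{k-1}\le\sigma_k .
\]

\emph{Union bound.} Let $x=2^{-17}mr^2$ and $t_k=\sigma_k\{(4\bar H_k+2x)/m\}^{1/2}$. By \eqref{entropy},
\[
\sum_kt_k\le2^{-6}r^2+4r\sqrt{2x/m}=r^2/32 .
\]
In particular $t_0\le\sigma_0^2$, so Lemma~\ref{tail} applies at every level, with $g=G_0$ for $k=0$ and $g=e_k$ for $k\ge1$. It shows that $(\Pw-P)e_k\le t_k$ for all $k$ and $\theta$, except with probability at most
\[
\sum_k\exp(\bar H_k)\exp(-2\bar H_k-x)\le e^{-x}\sum_k2^{-k-1}\le e^{-x}.
\]
Outside that event, the nonnegativity of the weights and \eqref{basic}--\eqref{upper} give
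\[
\frac{L(\theta)}2\le\Pw\psi(G_J)
=P\psi(G_J)+\sum_k(\Pw-P)e_k
\le P\bar g_J+\frac{r^2}{32}
\le-\frac{h^2(\theta)}2+\frac{r^2}6+\frac{r^2}{32}.
\]
Since $1/6+1/32<1/5$, the lemma follows.
\end{proof}

The next lemma is the usual Horvitz--Thompson variance bound; compare \citet{ST16}.

\begin{lemma}\label{variance}
Under (A1) and (A2), $\E\{(\Pw-P)f\}^2\le2(\gamma+c_3)\|f\|^2/M$ whenever $\|f\|<\infty$.
\end{lemma}

\begin{proof}
For nonnegative $\mathcal A$-measurable $t_i$,
\[
\operatorname{var}\Big(\sum_it_iw_i\,\Big|\,\mathcal A\Big)
\le(\gamma-1)\sum_it_i^2+\frac{c_3}M\Big(\sum_it_i\Big)^2
\le(\gamma-1+c_3)\sum_it_i^2 .
\]
For $t_i$ of arbitrary sign, separating the positive and negative parts at most doubles the final bound. Take $t_i=f_i(Y_i)/M$ and take expectations. Then add the variance of $\E(\Pw f\mid\mathcal A)=M^{-1}\sum_if_i(Y_i)$, which is at most $\|f\|^2/M$.
\end{proof}

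Random variables are \emph{negatively associated} if nondecreasing functions of disjoint subfamilies have nonpositive covariance. Independent variables have this property. Its use for exponential bounds in survey sampling is well established; see \citet{BC19}.

\begin{lemma}\label{designs}
Assume (A1). Suppose that, given $\mathcal A$ or given $Y_1,\ldots,Y_M$, the units can be divided into $d$ groups such that the weights within each group are negatively associated. Then the inequality in (A8) holds with $v=2d\gamma$.
\end{lemma}

\begin{proof}
All expectations here are conditional. Since $0\le w_i\le\gamma$ and $\E w_i=1$, convexity gives $\E e^{tw_i}\le1+(e^{\gamma t}-1)/\gamma$ for real $t$. Split each group according to the sign of $t_i$. Apply H\"older's inequality across the resulting $2d$ sets, and negative association within each set:
\[
\E\exp\Big(\sum_it_iw_i\Big)\le\prod_i\big(\E e^{2dt_iw_i}\big)^{1/(2d)}
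\le\prod_i\Big(1+\frac{e^{2d\gamma t_i}-1}{2d\gamma}\Big).
\]
The last step uses $(1+y)^{1/(2d)}\le1+y/(2d)$ for $y\ge-1$. The bound is nonrandom, so if it holds given $\mathcal A$, it also holds given $Y_1,\ldots,Y_M$.
\end{proof}

The case $d=1$ covers independent and negatively associated designs. If such a design selects whole clusters of at most $d$ units, the lemma applies after the units of each cluster are placed in different groups.

\end{document}
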